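# Half the Kullback–Leibler Divergence Is the Sharp Limit on the Learning Rate of Distributed Probabilistic Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the distributed probabilistic bisection algorithm of Tsiligkaridis and Tsiligkaridis can learn. Agents query the medians of their beliefs, receive responses with independent errors, and average log-beliefs over a fixed, strongly connected, aperiodic network. The known guarantee on the learning rate is the centrality-weighted channel capacity, which is less than one bit per round. For interior targets and priors bounded above and away from zero, we prove that the almost sure rate is below half the centrality-weighted Kullback–Leibler divergence. We then show that this limit is sharp at every noise level. On a slightly perturbed complete graph, $N$ identical agents come within $O(\sqrt{\log N/N})$ of it, both for the beliefs and for the almost sure localization error. Among networks with bounded mixing time, this shortfall is optimal up to a factor of order $\sqrt{\log N}$. The limit grows without bound as the noise vanishes, although the unperturbed complete graph never reaches one bit per round.

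## 1. Introduction

We study the fastest rate at which a network of agents can locate a target $X^*\in(0,1)$ by noisy bisection and social learning. In the algorithm of Tsiligkaridis and Tsiligkaridis [1], each agent asks on which side of its median the target lies, applies Bayes' rule, and averages its log-belief with those of its neighbors. They proved that the belief density at $X^*$ grows with exponent at least
$$K=\sum_i v_i\,C(\epsilon_i),$$
where $v_i$ is the eigenvector centrality of agent $i$ and $C(\epsilon_i)$ is the capacity of its response channel. Their simulations show a larger exponent. We ask how much larger it can be.

Earlier work on log-linear social learning mostly concerns finitely many hypotheses. With fixed observation models, a wrong hypothesis is rejected at a rate equal to a centrality-weighted Kullback–Leibler divergence [2, 3]. Tsiligkaridis [4] recently treated adaptive queries and gave error certificates together with a converse that sums divergences over all agents. That work leaves continuous hypotheses open. In a different model, where rational agents observe each other's actions, Huang, Strack and Tamuz [5] bounded the learning speed independently of the network size.

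The single-agent Probabilistic Bisection Algorithm is due to Horstein [6], and Waeber et al. [7] proved that it converges exponentially. Multi-agent versions with a central controller and with linear belief consensus were studied in [8] and [9]. To our knowledge, $K$ is the best published guarantee for the algorithm of [1], and no sharp upper limit has been published.

Our contribution is to identify this limit as $J/2$, where
$$J=\sum_i v_iD(\epsilon_i),\qquad D(\epsilon)=(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}.$$
Here $D(\epsilon)$ is the divergence between the two response distributions. We work under the assumptions of Section 2. First, we prove that every network has almost sure rate strictly below $J/2$, and that its mean squared error (MSE) decays with exponent below $J$. Second, for any finite list of error probabilities and any division of the total centrality among them, we construct networks whose almost sure rate tends to $J/2$. Their weights differ from those of a rank-one matrix by a vanishing relative amount. Finally, we compare the rates and find that the guarantee $K$ can be too small by an arbitrarily large factor, even for identical agents.

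## 2. Problem Formulation

The target $X^*\in(0,1)$ is fixed. There are $N$ agents, and agent $i$ has error probability $\epsilon_i\in(0,1/2)$. Errors are independent across agents and rounds. The interaction matrix $\mathbf A$ is stochastic, irreducible and aperiodic, with stationary distribution $\mathbf v$. The priors $p_{i,0}$ are densities on $[0,1]$ that are bounded above and bounded away from zero. Logarithms are natural, and $p(S)$ denotes the mass that a density $p$ gives to a set $S$.

**Algorithm 1 (from [1]).** In each round $t=0,1,\dots$, every agent $i$ performs two stages.

1. It takes the median $\hat X_{i,t}$ of $p_{i,t}$ and asks whether $X^*\le\hat X_{i,t}$. The response is wrong with probability $\epsilon_i$. It multiplies $p_{i,t}$ by $2(1-\epsilon_i)$ on the indicated side and by $2\epsilon_i$ on the other side, which gives $\tilde p_{i,t}$.
2. It sets $p_{i,t+1}\propto\prod_j\tilde p_{j,t}^{\,A_{i,j}}$.

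Let $\mathcal F_t$ be generated by the responses before round $t$, and put $\theta_i=\log\frac{1-\epsilon_i}{\epsilon_i}$. Let $\xi_{i,t}=1$ if the response to agent $i$ in round $t$ is correct, and $\xi_{i,t}=-1$ otherwise. Then $\mathbb E[\theta_i\xi_{i,t}]=D(\epsilon_i)$. Let $\sigma_{i,t}=1$ if $X^*>\hat X_{i,t}$, and $\sigma_{i,t}=-1$ otherwise. Up to an additive constant,
$$\log p_{i,t+1}=\sum_jA_{i,j}(\log p_{j,t}+h_{j,t}),\qquad h_{j,t}(x)=\theta_j\xi_{j,t}\sigma_{j,t}I(x>\hat X_{j,t}).\tag{1}$$

As in [2, 4], we project onto $\mathbf v$. The *network belief* is the density $\pi_t\propto\prod_ip_{i,t}^{v_i}$. It satisfies
$$\pi_{t+1}\propto\pi_te^{H_t},\qquad H_t=\sum_jv_jh_{j,t}.\tag{2}$$

We measure the mixing time by the finite quantity
$$\Gamma=\max_i\sum_{\tau\ge1}\sum_j|(\mathbf A^\tau)_{i,j}-v_j|.$$
By (1), up to an additive constant,
$$\log\frac{p_{i,t}}{\pi_t}=\sum_{\tau=1}^t\sum_j\big((\mathbf A^\tau)_{i,j}-v_j\big)h_{j,t-\tau}+\sum_j\big((\mathbf A^t)_{i,j}-v_j\big)\log p_{j,0}.$$
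The first sum has oscillation at most $\Gamma\max_j\theta_j$, and the second tends to zero uniformly. Both densities integrate to one. Hence there is a deterministic $t_0$ such that, for all responses and all $t\ge t_0$,
$$\sup_x\big|\log\big(p_{i,t}(x)/\pi_t(x)\big)\big|\le\Gamma\max_j\theta_j+1.\tag{3}$$

We also use the following form of the martingale law of large numbers. If $\ell$ is fixed and the variables $Z_t$ are uniformly bounded and $\mathcal F_{t+\ell}$-measurable, then
$$\frac1T\sum_{t<T}\big(Z_t-\mathbb E[Z_t\mid\mathcal F_t]\big)\to0\quad\text{a.s.}\tag{4}$$
This follows by splitting the sum into residue classes modulo $\ell$.

## 3. Performance Analysis

We first bound the rate of every network. We then construct networks that approach the bound.

### 3.1. Upper bound

**Theorem 1.** *Assume that all $\epsilon_i$ lie in $[\epsilon_-,\epsilon_+]\subset(0,1/2)$ and that $\Gamma\le\Gamma_0$. There is a constant $c=c(\epsilon_-,\epsilon_+,\Gamma_0)>0$ such that, with $\rho=J/2-c/\sqrt N$, every agent satisfies*
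$$\limsup_{t\to\infty}\frac{\log p_{i,t}(X^*)}{t}\le\rho,\qquad\limsup_{t\to\infty}\frac{\log|\hat X_{i,t}-X^*|}{t}\ge-\rho\quad\text{a.s.},$$
*and*
$$\liminf_{t\to\infty}\frac{\log\mathbb E(\hat X_{i,t}-X^*)^2}{t}\ge-2\rho.$$

*Proof.* The constants in Steps 1 and 2 depend only on $\epsilon_-,\epsilon_+,\Gamma_0$. Let $B_{j,t}$ be whichever of $[0,\hat X_{j,t}]$ and $(\hat X_{j,t},1]$ does not contain $X^*$. Up to an additive constant, $h_{j,t}=-\theta_j\xi_{j,t}I(x\in B_{j,t})$. Let $S_{j,t}$ be the segment between $X^*$ and $\hat X_{j,t}$.

**Step 1: noise keeps the queries away from the target.** We show that for some $c_1>0$ and all $t\ge t_0$,
$$\mathbb P\big(\pi_{t+1}(S_{i,t+1})\ge c_1/\sqrt N\ \big|\ \mathcal F_t\big)\ge c_1.\tag{5}$$
Condition on $\mathcal F_t$ and regard
$$u=\log\frac{p_{i,t+1}([0,X^*])}{p_{i,t+1}((X^*,1])}$$
as a function of the independent signs $\xi_{j,t}$. Changing $\xi_{j,t}$ from $-1$ to $1$ multiplies the unnormalized belief by $e^{-2\theta_jA_{i,j}}$ on $B_{j,t}$. This set lies on one side of $X^*$.

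Since $p_{j,t}(B_{j,t})=1/2$, equations (2) and (3) give $p_{i,t+1}(B_{j,t})\ge c_2>0$ for all values of the signs. The change therefore moves $u$ in a direction fixed by $\sigma_{j,t}$, by an amount between $c_2(1-e^{-2\theta_jA_{i,j}})$ and $2\theta_jA_{i,j}$.

Put $\omega^2=\sum_jA_{i,j}^2\ge1/N$. The lower bound on the increments gives
$$\operatorname{Var}u\ge\sum_j\operatorname{Var}\mathbb E[u\mid\xi_{j,t}]\ge c_3\omega^2.$$
The upper bound and McDiarmid's inequality give $\mathbb E(u-\mathbb Eu)^4=O(\omega^4)$. Thus $\mathbb Eu^4=O\big((\mathbb Eu^2)^2\big)$. By the Paley–Zygmund inequality, $u^2\ge c_3/(2N)$ with probability bounded below. Since $p_{i,t+1}(S_{i,t+1})=\frac12|\tanh(u/2)|$, equation (3) yields (5).

**Step 2: each query acts on one side of the target.** Let $f_t=\pi_t/\pi_t(X^*)$, so that
$$f_{t+1}(x)=f_t(x)\exp\Big(-\sum_jv_j\theta_j\xi_{j,t}I(x\in B_{j,t})\Big).\tag{6}$$
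Let $L_t$ and $R_t$ be the integrals of $f_t$ to the left and to the right of $X^*$. Let $\mu_{j,t}$ be $\pi_t(B_{j,t})$ divided by the mass of the side of $X^*$ that contains $B_{j,t}$. Then $0\le\mu_{j,t}\le1-\pi_t(S_{j,t})$.

Jensen's inequality, applied on each side separately, gives
$$\log\frac{L_{t+1}R_{t+1}}{L_tR_t}\ge-\sum_jv_j\theta_j\xi_{j,t}\mu_{j,t}.$$
By (5), for $t>t_0$ the right side has conditional mean at least $-J(1-c_1^2/\sqrt N)$ given $\mathcal F_{t-1}$. Take $c=c_1^2D(\epsilon_+)/2$. Then (4) gives $\liminf t^{-1}\log(L_tR_t)\ge-2\rho$ almost surely. The first claim follows from (3) and
$$1/\pi_t(X^*)=L_t+R_t\ge\sqrt{L_tR_t}.$$

**Step 3: the localization error.** We have $\mathbb Ee^{-v_j\theta_j\xi_{j,t}}\le(\mathbb Ee^{-\theta_j\xi_{j,t}})^{v_j}=1$. Hence (6) gives $\mathbb Ef_t(x)\le\sup f_0$.

Fix $\rho<\rho''<\rho'$ and let $E_t=\{x:|x-X^*|\le e^{-\rho't}\}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\int_{E_t}f_t\le e^{-\rho''t}$ for all large $t$. By Step 2, $\pi_t(E_t)\to0$ almost surely.

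The event in (5) has probability at least $c_1$. It also occurs infinitely often almost surely, by the conditional Borel–Cantelli lemma. Therefore $\hat X_{i,t}\notin E_t$ with probability at least $c_1-o(1)$, and almost surely for infinitely many $t$. Letting $\rho'\downarrow\rho$ proves the other two claims. ∎

### 3.2. Networks that approach the bound

Step 2 shows what a nearly optimal network must do. Almost all queries must fall close to $X^*$ in the quantile scale of $\pi_t$, with half of their weight on each side. Agents that share a belief cannot do this, because they all ask the same question. A very small amount of disagreement turns out to be enough.

**Theorem 2.** *Fix error probabilities $\epsilon^{(1)},\dots,\epsilon^{(k)}\in(0,1/2)$ and positive weights $w_1,\dots,w_k$ with sum one. Put $J=\sum_rw_rD(\epsilon^{(r)})$. There is a constant $M$ such that, for every sufficiently large $n$, some network has the following properties.*

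1. *It has $n$ agents of each type $r$, each with error probability $\epsilon^{(r)}$ and centrality $w_r/n$.*
2. *It satisfies $|A_{i,j}/v_j-1|\le M\sqrt{\log n/n}$ and $\Gamma\le1$. If $k=1$, then $\mathbf A$ is symmetric.*
3. *For every target and all priors as in Section 2, every agent satisfies, almost surely,*
$$\liminf_{t\to\infty}\frac{\log p_{i,t}(X^*)}{t}\ge\frac J2-M\sqrt{\frac{\log n}{n}},\qquad\limsup_{t\to\infty}\frac{\log|\hat X_{i,t}-X^*|}{t}\le-\frac J2+M\sqrt{\frac{\log n}{n}}.$$

The network consists of two large wings, each of which trusts itself slightly more than the other, and a few agents in between. When the wings query on opposite sides of $X^*$, their responses keep their beliefs apart. The remaining agents spread their queries across the gap, and their responses move the gap back over the target. We show that noise creates this configuration much more easily than it destroys it.

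The proof borrows three general ideas. The quantile coordinate comes from posterior matching [10]. Spreading binary thresholds to obtain a graded response is a form of dithering [11]. Steering an expanding map by small perturbations is the targeting method of [12].

*Proof.* **Step 1: construction.** Let $\lambda\le\min(1/2,J/32)$ be a small positive constant, to be fixed in Steps 3 and 5. Put
$$s=n^{-1/2},\qquad\eta=\lambda^{-2}\sqrt{\log n/n},\qquad\kappa=e^{J/2}.$$
Constants denoted by $c$ or hidden in $O(\cdot)$ depend only on the $\epsilon^{(r)}$ and $w_r$, and not on $\lambda$. The notation $o(\cdot)$ refers to $n\to\infty$ with $\lambda$ fixed, and $n$ is taken large in terms of $\lambda$. All estimates are uniform over the target and the response history.

Form $n$ teams, each with one agent of every type. Give team $j$ the label
$$a_j=\max\Big\{-1,\ \min\Big\{1,\ \frac{2j-n-1}{\kappa\eta n}\Big\}\Big\}.$$
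The teams with $a_j=1$ and those with $a_j=-1$ form two *wings* of equal size. The other $\kappa\eta n+O(1)$ teams are the *middle teams*. Define
$$A_{(i,r'),(j,r)}=\frac{w_r}{n}\,(1+\eta a_ia_j).\tag{7}$$
Since $\sum_ja_j=0$, this matrix is stochastic and $v_{(j,r)}=w_r/n$. With $\alpha=n^{-1}\sum_ja_j^2\le1$, its $\tau$-th power has the form (7) with $\eta^\tau\alpha^{\tau-1}$ in place of $\eta$. This proves properties 1 and 2.

From time $1$ on, the members of a team share a belief, so we now index by teams. Let $\theta^{(r)}=\log\frac{1-\epsilon^{(r)}}{\epsilon^{(r)}}$, and put
$$W_{j,t}=\sum_rw_r\theta^{(r)}\xi_{(j,r),t},\qquad\theta=\sum_rw_r\theta^{(r)}.$$
The $W_{j,t}$ are i.i.d. with mean $J$ and positive variance, and $|W_{j,t}|\le\theta$. By (1) and (7),
$$H_t=\frac1n\sum_jW_{j,t}\sigma_{j,t}I(x>\hat X_{j,t}),\qquad p_{j,t}\propto\pi_te^{\eta a_j\phi_t},$$
where $\phi_1$ is bounded and
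$$\phi_{t+1}=\eta\alpha\phi_t+\frac1n\sum_ja_jW_{j,t}\sigma_{j,t}I(x>\hat X_{j,t}).$$
The oscillation of $H_t$ is at most $\theta$, so $e^{-\theta}\le\pi_{t+1}/\pi_t\le e^\theta$. After a deterministic time $t_0$, which may depend on the priors, we also have $|\phi_t|\le2\theta$. We consider only times $t>t_0$.

Call round $t$ *typical* if $|\sum_{j\le i}(W_{j,t}-J)|\le\lambda\eta n$ for all $i\le n$. By Hoeffding's maximal inequality, each round is atypical, independently of the past, with probability at most
$$\delta=2n^{-1/(2\theta^2\lambda^2)}.\tag{8}$$

**Step 2: the effect of one round.** At time $t$ we use the coordinate $z=\pi_t([0,x])-\frac12$. In this coordinate $\pi_t$ is uniform on $[-\frac12,\frac12]$. Let $U_t$ and $z_{j,t}$ be the coordinates of $X^*$ and $\hat X_{j,t}$. Define
$$\gamma_t=\frac12\int\operatorname{sgn}(z)\,\phi_t\,dz,\qquad m_t=\int|\phi_t|\,dz,$$
$$b_t=\frac1n\sum_jW_{j,t}\sigma_{j,t},\qquad d_t=\frac1n\sum_ja_jW_{j,t}\sigma_{j,t}.$$
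The median of team $j$ solves
$$2\int_0^{z_{j,t}}e^{\eta a_j\phi_t}dz=\int\operatorname{sgn}(z)\,e^{\eta a_j\phi_t}dz=2\eta a_j\gamma_t+O(\eta^2m_t).$$
The left side is $2z_{j,t}(1+O(\eta))$. Hence
$$z_{j,t}=\eta a_j\gamma_t+O(\eta^2m_t).\tag{9}$$

In particular, all queries lie in an interval $|z|=O(\eta m_t)$. Outside this interval,
$$H_t=b_tI(z>0),\qquad\phi_{t+1}-\eta\alpha\phi_t=d_tI(z>0).$$
So the half-line $\{z>0\}$ has $\pi_{t+1}$-mass $e^{b_t}/(1+e^{b_t})+O(\eta m_t)$. Moreover, $\phi_{t+1}$ is within $O(\eta m_t)$ of $d_tI(z>0)$ in $L^1(\pi_{t+1})$. On the indicator of a right half-line of mass $P$, the functional that defines $\gamma$ equals $\frac12\min(P,1-P)$. Therefore
$$\gamma_{t+1}=\frac{d_t}{2(1+e^{|b_t|})}+O(\eta m_t).\tag{10}$$
Also $m_{t+1}\le|d_t|+O(\eta)$. Applying this bound and (10) one round earlier gives
$$m_t=O(|\gamma_t|+\eta).\tag{11}$$

Call a round *split* if the two wings have opposite values of $\sigma_{j,t}$. In an unsplit round, let $\sigma$ be their common value. With $\beta(y)=2/(1+e^{-y})$, we then have
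$$\tfrac12-\sigma U_{t+1}=\big(\tfrac12-\sigma U_t\big)\big(\beta(\sigma b_t)+O(\eta m_t)\big).\tag{12}$$
Indeed, the left side is the new mass of $\{\sigma z>\sigma U_t\}$. If $|U_t|>\max_j|z_{j,t}|$, then $H_t$ is constant on this set, and (12) follows by normalizing. Otherwise the set differs from $\{\sigma z>0\}$ by mass $O(\eta m_t)$, and (12) follows again.

Put $\beta_0=\beta(J)\in(1,2)$ and $u_0=\beta_0/4$, and define the expanding map
$$\Phi(u)=\beta_0u-\tfrac12(\beta_0-1)\operatorname{sgn}u.$$
We have $(\beta_0-1)/2<u_0$ and $\Phi(u_0)<u_0$. So $\Phi$ maps $[-u_0,u_0]$ into $[-u_1,u_1]$ for some $u_1<u_0$.

In a typical unsplit round, $\sigma b_t=J+O(\eta)$ and $d_t=O(\eta)$. Hence
$$\gamma_{t+1}=O(\eta),\qquad U_{t+1}=\beta_0U_t-\tfrac12(\beta_0-1)\sigma+O(\eta).\tag{13}$$
Here $\sigma=\operatorname{sgn}U_t$ unless $U_t=O(\eta)$.

In a typical split round, $U_t=O(\eta)$, $b_t=O(\eta)$ and $|d_t|=J+O(\eta)$. Hence
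$$|\gamma_{t+1}|=J/4+O(\eta),\qquad U_{t+1}=O(\eta).\tag{14}$$
In both cases, a typical round preserves the condition $|U_t|\le u_0$.

**Step 3: locking onto the target.** Call time $t$ *locked* if
$$\big||\gamma_t|-J/4\big|\le\lambda\qquad\text{and}\qquad|U_t|\le\eta J/8.$$
By (9), the round at a locked time is split, and both wing queries are at distance at least $\eta J/16$ from $U_t$.

We claim that time $t+1$ is locked if round $t$ is typical and one of the following holds:

- **(a)** the round is split and $\big||\gamma_t|-J/4\big|\le\lambda$;
- **(b)** $|\gamma_t|\ge s$ and $|U_t|\le\lambda\eta s$.

In both cases $|\gamma_t|\ge s$. Since $\eta^2/s\to0$, equations (9) and (11) give $z_{j,t}=\eta\gamma_t(a_j+o(1))$. The round is therefore split in case (b) as well. Write $g=\eta|\gamma_t|$ and $y=U_t/g$, so that $|y|\le1+o(1)$.

The teams with $\sigma_{j,t}=1$ are one wing and $\frac12\kappa\eta n(1+y+o(1))$ middle teams. Up to $o(\eta n)$ exceptions, they form an initial or final segment of $\{1,\dots,n\}$. Since the round is typical,
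$$b_t=J\kappa\eta y+O(\lambda\eta).$$

Apart from a set of length $o(\eta)$, the function $e^{H_t}$ equals $1$ on $z<-g$, equals $\kappa+O(\eta)$ on $|z|<g$, and equals $e^{b_t}$ on $z>g$. Consequently,
$$
\begin{aligned}
U_{t+1}&=\frac{\int_{-1/2}^{U_t}e^{H_t}dz-\int_{U_t}^{1/2}e^{H_t}dz}{2\int e^{H_t}dz}
=\kappa U_t-\frac{b_t}{4}+o(\eta)\\
&=\kappa\eta y\big(|\gamma_t|-J/4\big)+O(\lambda\eta).
\end{aligned}\tag{15}
$$
The number of middle teams was chosen to produce this cancellation.

The right side of (15) is $O(\lambda\eta)$ in case (a). The same is true in case (b), where $|y|\le\lambda$. Take $\lambda$ small enough that it is at most $\eta J/8$ in absolute value. Together with (14), this proves the claim. In particular, typical rounds preserve locking.

**Step 4: reaching a locked time.** We show that there is a constant $M_1$, independent of $\lambda$, such that with $\ell=\lceil M_1\log n\rceil$,
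$$\mathbb P(t+\ell\text{ is locked}\mid\mathcal F_t)\ge n^{-M_1}\qquad\text{whenever }|U_t|\le u_0.\tag{16}$$

Call time $t$ *free* if $|\gamma_t|\le n^{-1/3}$ and $n^{-3/4}\le|U_t|\le u_0$. At a free time, (11) gives $\eta m_t=o(n^{-3/4})$. So every team has $\sigma_{j,t}=\sigma=\operatorname{sgn}U_t$. With $\bar W_t=n^{-1}\sum_jW_{j,t}$, equation (12) becomes
$$U_{t+1}=\Phi(U_t)-\sigma\big(\tfrac12-|U_t|\big)\big(\beta(\bar W_t)-\beta_0\big)+o(s).\tag{17}$$
We proceed in three phases.

*First phase.* Starting from $|U_t|\le u_0$, at most three typical rounds lead to a free or locked time. This follows from three observations:

- By (13), an unsplit round leads to a free time unless the new coordinate satisfies $|U|<n^{-3/4}$.
- If an unsplit round starts from $U=O(\eta)$, then the new $|U|$ is $(\beta_0-1)/2+O(\eta)$, so the next time is free.
- After a split round, (14) holds. The following round leads to a locked time if it is split, by (a), and to a free time otherwise.

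This phase therefore succeeds with probability at least $1-3\delta$. If it ends at a locked time, we skip the other two phases.

*Second phase.* From a free time $t$, we reach a free time at which $|\Phi(U)|\le4s$.

Apply $\Phi$ repeatedly to the interval $[\Phi(U_t)-s,\Phi(U_t)+s]$. Until the interval meets $[-2s,2s]$, its length is multiplied by $\beta_0$ at each step, and it stays inside $[-u_1-s,u_1+s]$. So there is an orbit $y_1,\dots,y_\nu$ of $\Phi$, with $\nu=O(\log n)$, such that
$$|y_1-\Phi(U_t)|\le s,\qquad 2s<|y_i|\le u_1+s\ \ (i<\nu),\qquad|y_\nu|\le2s.$$

Let $i<\nu$. Suppose that time $t+i-1$ is free and $|\Phi(U_{t+i-1})-y_i|\le2s$. By (17), we have $|U_{t+i}-y_i|\le s$ whenever $\sqrt n(\bar W_{t+i-1}-J)$ lies in a certain interval. This interval has length at least $c$ and endpoints $O(1)$. By the central limit theorem and (8), with conditional probability bounded below by a constant, this happens and the round is typical.

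In that event, time $t+i$ is free by (13), and $U_{t+i}$ has the sign of $y_i$. Thus $|\Phi(U_{t+i})-y_{i+1}|\le\beta_0s\le2s$. By induction, the phase succeeds at time $t+\nu-1$ with probability at least $c^\nu=n^{-O(1)}$.

*Third phase.* Let $t$ be free with $|\Phi(U_t)|\le4s$. We show that condition (b) holds at time $t+1$ with probability at least $c/n$.

Over the middle teams, the sums of $W_{j,t}-J$ and of $a_jW_{j,t}$ have mean zero and variance $O(\eta n)$. With probability at least $1/2$, both are at most $\sqrt n$ in absolute value. Condition on any such values of the middle teams' noise.

Let $\Sigma_+$ and $\Sigma_-$ be the sums of $W_{j,t}-J$ over the wings with labels $1$ and $-1$. Then
$$\Big|\bar W_t-J-\frac{\Sigma_++\Sigma_-}{n}\Big|\le s,\qquad\Big|\sigma d_t-\frac{\Sigma_+-\Sigma_-}{n}\Big|\le s.$$
The update formulas and the estimates (10) and (17) remain valid for all real values $\Sigma_\pm=O(\sqrt n)$. In this range, $U_{t+1}$ is an $O(1/n)$-Lipschitz function of $(\Sigma_+,\Sigma_-)$.

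Choose real values $\Sigma^*_\pm$ as follows. Set $\Sigma_+^*-\Sigma_-^*=M_2\sqrt n$ for a large constant $M_2$. By (17) and the intermediate value theorem, choose $\Sigma^*_++\Sigma^*_-=O(\sqrt n)$ so that $U_{t+1}=0$. If the actual sums satisfy $|\Sigma_\pm-\Sigma^*_\pm|\le2\theta$, then $|U_{t+1}|=O(1/n)\le\lambda\eta s$. By (10) and the choice of $M_2$, they also give $|\gamma_{t+1}|\ge s$.

The two events $|\Sigma_\pm-\Sigma_\pm^*|\le2\theta$ are independent, and each has probability at least $c/\sqrt n$. To see this, condition on the agents of types $2,\dots,k$, whose centered contribution is $O(\sqrt n)$ with probability at least $1/2$. The contribution of type $1$ is a shifted binomial variable on a lattice of spacing $2w_1\theta^{(1)}\le2\theta$. The de Moivre–Laplace local limit theorem gives the bound.

One more typical round now leads to a locked time, by (b). The three phases take $O(\log n)$ rounds and succeed with probability $n^{-O(1)}$. Locking then persists for $\ell$ rounds with probability at least $1-\ell\delta\ge1/2$. This proves (16).

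**Step 5: almost all times are locked.** Let
$$V_t=\max\Big\{0,\ \log\frac{1/2-u_0}{1/2-|U_t|}\Big\}.$$
In every round, $V_{t+1}\le V_t+\theta$. In a typical round, (12)–(14) give $V_{t+1}\le\max\{0,V_t-c\}$. The number of times $t<T$ with $V_t>0$ is therefore
$$O\big(1+V_{t_0+1}+\#\{\text{atypical rounds before }T\}\big).$$
These times have upper density $O(\delta)$ almost surely.

Let $\chi_t$ be the indicator that time $t$ is locked. Steps 3 and 4 give
$$\mathbb E[\chi_{t+\ell}\mid\mathcal F_t]\ge\chi_t-\ell\delta+n^{-M_1}I(\chi_t=0,\ V_t=0).$$
Average over $t$ and apply (4). It follows that the times with $\chi_t=0$ and $V_t=0$ have upper density at most $\ell\delta n^{M_1}$ almost surely.

Now fix $\lambda$ so small that also $1/(2\theta^2\lambda^2)\ge M_1+2$. This is possible because $M_1$ does not depend on $\lambda$. Call a round *good* if it is typical and starts at a locked time, and *bad* otherwise. By (8), for large $n$,
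$$\limsup_{T\to\infty}\frac{\#\{\text{bad rounds before }T\}}{T}\le\ell\delta n^{M_1}+O(\delta)\le\frac1n\quad\text{a.s.}\tag{18}$$

**Step 6: the two rates.** In a good round, let $Q_t$ be the interval between the two wing queries. It contains $X^*$ and has mass $O(\eta)$. Moreover,
$$\log\frac{\pi_{t+1}}{\pi_t}=\begin{cases}J/2+O(\eta)&\text{on }Q_t,\\ O(\eta)&\text{elsewhere.}\end{cases}\tag{19}$$
A bad round changes $\log\pi_t$ by at most $\theta$. Equations (3), (18) and (19) prove the bound on $p_{i,t}(X^*)$.

For the localization error, fix a large time $T$ and a team $j$, and put $x=\hat X_{j,T}$. Assume that $x>X^*$; the case $x<X^*$ is symmetric. Along the realized path, define
$$G_t=\log\frac{\pi_t((X^*,1])}{\pi_t((x,1])}\ge0.$$
By (9), $G_T\le\log3$. The increment $G_{t+1}-G_t$ is the logarithm of the ratio of the $\pi_t$-averages of $e^{H_t}$ over $(X^*,1]$ and over $(x,1]$. There are three cases.

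- In a bad round, the increment is at least $-\theta$.
- In a good round with $x\in Q_t$, we have $e^{H_t}=\kappa+O(\eta)$ on $(X^*,x]$, while its average over $(x,1]$ is $1+O(\eta)$. The increment is nonnegative.
- In a good round with $x\notin Q_t$, consider $e^{H_t-b_t}$. It equals $1$ to the right of all queries. It equals $1+O(\eta)$ between $Q_t$ and the last query, on a set of mass $O(\eta^2)$ by (9). Its average over $(x,1]$ is thus $1+O(\eta^3)$. It equals $\kappa+O(\eta)$ on $Q_t\cap(X^*,1]$, which has mass at least $\eta J/16$. The increment is therefore at least $c\eta$.

Sum the increments and use (18). For all large $T$, the third case occurs in $O(T/(n\eta))=O(\eta T)$ rounds before $T$. Hence all but $O(\eta T)$ rounds before $T$ are good and satisfy $[X^*,x]\subset Q_t$. By (19),
$$\pi_T\ge e^{(J/2-O(\eta))T}\quad\text{on }[X^*,x].$$
Since $\pi_T$ has total mass one, $x-X^*\le e^{-(J/2-O(\eta))T}$. This proves property 3. ∎

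Together, the two theorems show that the supremum of the almost sure learning rate is exactly $J/2$, over all networks that give total centrality $w_r$ to the agents with error probability $\epsilon^{(r)}$. No network attains the supremum. For $N$ identical agents, $N$ large, and any fixed bound $\Gamma_0\ge1$ on the mixing time, the smallest possible shortfall from $D(\epsilon)/2$ lies between $c/\sqrt N$ and $M\sqrt{\log N/N}$.

The perturbation in (7) is essential. If it is removed, all agents share one belief from time $1$ on, and each round multiplies its value at $X^*$ by $\beta(\bar W_t)$. The rate is then
$$\mathbb E\log\beta(\bar W_t)\ \longrightarrow\ \log\frac{2}{1+e^{-J}}=\frac J2-\log\cosh\frac J2\qquad(n\to\infty).\tag{20}$$
Since $\beta<2$, this rate is below one bit per round. The perturbed and unperturbed networks have the same agents and the same centralities. The learning rate is therefore not a function of the centralities and error probabilities, in contrast with the non-adaptive setting of [2, 3].

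## 4. Numerical Examples

We evaluate the formulas above for identical agents. In this case $K=C(\epsilon)$ is also the rate of an isolated agent [1].

| $\epsilon$ | Guarantee $K$ of [1] | Uniform complete graph, limit (20) | Supremum $D(\epsilon)/2$ |
|---|---|---|---|
| 0.40 | 0.029 | 0.057 | 0.058 |
| 0.20 | 0.278 | 0.479 | 0.600 |
| 0.05 | 0.714 | 0.902 | 1.912 |
| 0.01 | 0.919 | 0.984 | 3.248 |

*Table 1. Asymptotic learning rates in bits per round, computed from the formulas.*

With $y=1-2\epsilon$, the first and last rates have the expansions, in nats,
$$C(\epsilon)=\sum_{r\ge1}\frac{y^{2r}}{2r(2r-1)},\qquad\frac{D(\epsilon)}{2}=\sum_{r\ge1}\frac{y^{2r}}{2r-1}.$$
The supremum of the gain from collaboration, $D(\epsilon)/(2C(\epsilon))$, thus always exceeds $2$. It tends to $2$ as $\epsilon\to1/2$ and to infinity as $\epsilon\to0$.

The two error probabilities simulated in [1] illustrate these regimes. At $\epsilon=0.40$, no network of identical agents, of any size, learns more than $2.02$ times as fast as one agent, and a large complete graph with uniform weights is nearly optimal. At $\epsilon=0.05$, for large $N$, the perturbation (7) more than doubles the rate of the uniform complete graph.

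## 5. Conclusion

We showed that half the centrality-weighted Kullback–Leibler divergence is the sharp limit on the almost sure learning rate of the algorithm of [1]. The same limit governs the almost sure localization error, and it is approached by networks whose weights are nearly rank one.

These results are asymptotic in time, and we did not optimize the time needed to lock onto the target. Our MSE bound is one-sided. Rare long periods without locking may dominate the mean, so the best MSE exponent remains open. It is also open whether the $N^{-1/2}$ shortfall in Theorem 1 holds with a constant that does not depend on the mixing time.
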